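# Simultaneous inference for the whole regression function in additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies simultaneous inference on the whole regression function of an additive model with $d$ components. The uniform errors of bias-corrected smooth backfitting estimators of the individual components are known to have Gumbel limits. We determine the limit law of the studentized uniform error of their sum. It depends on how the ranges of the componentwise standard errors overlap and on the critical values that they share. We give a necessary and sufficient condition for a Gumbel limit, whose centering then contains a triple logarithm, and we identify the limit when the condition fails. We also construct an asymptotically exact band whose width is proportional to the sum of the componentwise standard errors. To first order, it is nowhere wider than the studentized band, and it can be narrower by a factor close to $\sqrt d$. No band of deterministic width around the same estimator achieves an average relative saving of more than $O(1/\log n)$.

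**Keywords:** additive models, simultaneous confidence band, smooth backfitting, extreme values, Poisson approximation

## 1 Introduction

Additive models allow a regression function of several covariates to be estimated at a univariate rate. Among their kernel estimators, smooth backfitting (SBF) has a particularly complete theory (Mammen et al., 1999; Jeon et al., 2022). Its local linear version estimates each component, to first order, as accurately as if the others were known. When the fitted model is used to compare covariate settings, or to find those at which the mean response exceeds a threshold, one needs a confidence statement for the whole fitted function.

For unstructured kernel estimators, such statements go back to Bickel and Rosenblatt (1973) and Rosenblatt (1976). The error is divided by its standard deviation, and the supremum of this ratio has a Gumbel limit. The supremum can also be calibrated by the bootstrap (Chernozhukov et al., 2014). In both approaches, the width of the band is proportional to the pointwise standard error.

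For additive models, bands for a single component were obtained by Wang and Yang (2009), Song and Yang (2010) and Lu et al. (2020), among others. Kim and Choi (2026) removed the leading bias of SBF by regressing it on squared bandwidths, and derived a Gumbel limit for each component. Bai et al. (2026) gave a bootstrap band for the difference of two components at a common argument. Each of these bands is indexed by an interval. For the whole function, Debbarh (2007) combined componentwise bands for marginal integration estimators. His band has asymptotic level 100% and is not calibrated to a prescribed level. We are not aware of a limit law for the studentized error of the whole function, or of a result on the best shape of a band for it.

In this paper, we ask whether the Gumbel law of Kim and Choi (2026) survives when their estimators are added, and which band should be placed around the sum. The usual theory for $d$-dimensional fields does not apply, because the errors at two points that share a coordinate are strongly correlated, however far apart the points are.

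Our first results classify the limit laws of the studentized error. The limit is of Gumbel type if and only if the ranges of the componentwise standard errors overlap in an interval and an explicit index of their critical values is at most one. For example, with constant error variance, equal bandwidths and a common marginal density having a nondegenerate interior mode, the limit is Gumbel for two covariates and is not Gumbel for three or more. We then show that the studentized band is in general too wide at first order. The optimal shape is obtained by adding the componentwise standard errors instead of their squares, and we calibrate this band to any prescribed level.

The closest probabilistic results concern the diameter of a random sample. A triple logarithm appears there because two extreme observations must be nearly aligned (Matthews and Rukhin, 1993; Jammalamadaka and Janson, 2015). Non-Gumbel limits appear when the extremes concentrate in a few directions (Demichel et al., 2015). We follow the strategy of truncation and Poisson approximation used by Jammalamadaka and Janson. In our problem $d$ extremes must be aligned, and their intensities are inhomogeneous and may be singular. These singularities determine the transition between the two types of limit.

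Section 2 reduces the uniform error to a functional of Poisson processes. Section 3 presents the limit laws and the optimal band. Section 4 works out examples, and Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Uniform error of the additive estimator

### 2.1 Bias-corrected SBF

Let $d\ge2$ be fixed. We observe $n$ i.i.d. copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)\in[0,1]^d\times\mathbb R$, where
$$
Y=m(\mathbf X)+\varepsilon,\qquad m(\mathbf x)=m_0+\sum_{j=1}^d m_j(x_j).
$$
Here $\mathbb E(\varepsilon\mid\mathbf X)=0$, and each $m_j$ is continuous with $\mathbb E\,m_j(X_j)=0$. Let $I=I_1\times\cdots\times I_d$, where the $I_j\subset(0,1)$ are closed intervals of positive length. Given estimators $\hat m_j$ with kernel $K$ and bandwidths $h_j$, put $\hat m(\mathbf x)=\bar Y+\sum_j\hat m_j(x_j)$. We make the following assumptions.

**(A1)** The density $p_j$ of $X_j$ and the function $\sigma_j^2=\mathbb E(\varepsilon^2\mid X_j=\cdot)$ are positive and Lipschitz on $[0,1]$. The bivariate densities of the covariates and $\mathbb E(\varepsilon^2\mid\mathbf X)$ are bounded, and $\mathbb E\varepsilon^4<\infty$.

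**(A2)** $K$ is a symmetric Lipschitz probability density on $\mathbb R$, supported on $[-1,1]$.

**(A3)** $h_j=r_jh$ for constants $r_j>0$, where $h\asymp n^{-c_h}$ and $0<c_h<1/2$.

**(A4)** Each $\hat m_j$ is continuous on $I_j$, and
$$
\sup_{x\in I_j}\Big|\hat m_j(x)-m_j(x)-\frac1{nh_jp_j(x)}\sum_{i=1}^nK\Big(\frac{x-X_{ij}}{h_j}\Big)\varepsilon_i\Big|=o_p\big((nh\log n)^{-1/2}\big).
$$

Let $\nu_0=\int K^2$ and $\lambda_K=\nu_0^{-1}\int (K')^2$. Define
$$
u=\sqrt{2\log(1/h)},\qquad \theta_j=\frac{\sqrt{\lambda_K}}{2\pi r_j},\qquad s_j(x)=\Big\{\frac{\nu_0\sigma_j^2(x)}{r_jp_j(x)}\Big\}^{1/2}.
$$
We call $s_j$ the *profile* of the $j$th component. It is the asymptotic standard deviation of $\sqrt{nh}(\hat m_j-m_j)$.

**(A5)** There are estimators $\hat s_j$ with $\sup_{I_j}|\hat s_j/s_j-1|=o_p(1/\log n)$.

Kim and Choi (2026, Sections S.4.3 and S.3.4) establish (A4) and (A5) for their bias-corrected estimators $\hat m_j^{\rm BR}$ and $\hat m_j^{\rm WBR}$, with a residual-based $\hat s_j$. In addition to (A2), they assume that the joint density and $\mathbb E(\varepsilon^2\mid\mathbf X=\cdot)$ are positive and continuously differentiable, that $\varepsilon$ has a moment of order greater than four, and that each $m_j''$ is Lipschitz. Their auxiliary bandwidths are of order $hn^{\epsilon}$, with $0<\epsilon<1/5$ and $(1+2\epsilon)/7<c_h<1/2$. For each component, the ratios of these bandwidths converge to positive limits, which should not all equal one. The choice $h\asymp n^{-1/5}$ is allowed. We use the estimators only through (A4) and (A5).

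### 2.2 Gaussian and Poisson approximations

Write
$$
E_n=\sqrt{nh}\,(\hat m-m),\qquad S_1(\mathbf x)=\sum_js_j(x_j),\qquad S_2(\mathbf x)=\Big\{\sum_js_j^2(x_j)\Big\}^{1/2},
$$
and let $\hat S_1,\hat S_2$ be the plug-in versions. The asymptotic standard deviation of $E_n$ is $S_2$.

Let $G_1,\dots,G_d$ be independent, continuous, centered stationary Gaussian processes with covariance function $\rho=(K*K)/\nu_0$. Put $G(\mathbf x)=\sum_js_j(x_j)G_j(x_j/h_j)$.

**Proposition 2.1.** *Assume (A1)–(A4). Then, uniformly over all functions $w:I\to[0,\infty)$,*
$$
\mathbb P(|E_n|\le w\text{ on }I)-\mathbb P(|G|\le w\text{ on }I)\to0 .
$$

We call a positive Lipschitz function $w$ on $I$ a *shape*, and define
$$
\Delta_n(w)=\sup_I|E_n|/w,\qquad \kappa_w=\max_IS_1/w .
$$
Let $\Pi_1,\dots,\Pi_d$ be independent Poisson processes, where $\Pi_j$ has intensity $\theta_je^{-y}\,dx\,dy$ on $I_j\times\mathbb R$. A point $(x,y)$ represents a peak of height $u+y/u$ at $x$. A *tuple* consists of one point $(x_j,y_j)$ from each process. Define
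$$
Z_u(w)=\sup_{\text{tuples}}\Big[\sum_j\frac{s_j(x_j)}{w(\mathbf x)}\,y_j-u^2\Big\{\kappa_w-\frac{S_1(\mathbf x)}{w(\mathbf x)}\Big\}\Big].\tag{2.1}
$$

**Proposition 2.2.** *Assume (A1)–(A4), and let $w$ be a shape. Then $\Delta_n(w)=\kappa_wu+O_p(u^{-1}\log u)$. Suppose that, for some constants $z_u$, the variable $Z_u(w)-z_u$ has a continuous limiting distribution function $H$. Then*
$$
\mathbb P\big(u\{\Delta_n(w)-\kappa_wu\}-z_u\le z\big)\to H(z)^2,\qquad z\in\mathbb R .
$$
*Both conclusions also hold for $\Delta_n(\hat w)$ if $\sup_I|\hat w/w-1|=o_p(1/\log n)$.*

Poisson convergence of the highest peaks of a Gaussian process is classical (Leadbetter et al., 1983). It is not sufficient here, because the best tuple in (2.1) may use peaks whose ranks tend to infinity. The proof therefore uses a coupling that reaches heights $y$ of order $-\log u$.

## 3 Simultaneous inference

### 3.1 Limit laws for the studentized error

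Let $T_n=\Delta_n(\hat S_2)$. We have $S_1/S_2\le\sqrt d$, with equality exactly where $s_1(x_1)=\cdots=s_d(x_d)$. By (2.1), the behavior of $T_n$ therefore depends on how often the profiles take equal values. We add one condition.

**(B)** Each $s_j$ is either constant on $I_j$ or, for some $k\ge1$, is $k$ times continuously differentiable there with no common zero of $s_j',\dots,s_j^{(k)}$.

This covers all real-analytic profiles, and all $C^2$ profiles with nondegenerate critical points.

Let $R_j=\log s_j(I_j)$ and $R=\bigcap_jR_j$. Define the occupation measure
$$
\mu_j(B)=\theta_j\,|\{x\in I_j:\log s_j(x)\in B\}|,
$$
where $|\cdot|$ is Lebesgue measure. If $s_j$ is not constant, $\mu_j$ has a density $f_j$. In that case, the *order* of $x$ is the least $i\ge1$ with $s_j^{(i)}(x)\ne0$. For $v\in R_j$, let $1/\gamma_j(v)$ be the largest order of a solution of $\log s_j(x)=v$. If $s_j$ is constant, put $\gamma_j=0$.

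When $|R|>0$, no profile is constant, and we define
$$
\iota(v)=\sum_{j=1}^d\{1-\gamma_j(v)\},\qquad \iota=\max_{v\in R}\iota(v),\qquad F=\prod_{j=1}^df_j .
$$
If all critical points are nondegenerate, $2\iota$ is the largest number of log-profiles that share a critical value in $R$.

For $\iota\le1$, let
$$
\chi=\sum_{v\in R}\lim_{t\downarrow0}\,t\,\{F(v+t)+F(v-t)\}.
$$
By Lemma S.3, these limits exist, only finitely many are nonzero, and $\chi=0$ exactly when $F$ is integrable. With $C_d=\sqrt d\,(2\pi)^{(d-1)/2}$, put
$$
(\beta,\Omega)=\begin{cases}\Big(d-1,\ \dfrac{C_d}{(d-1)!}\displaystyle\int_RF\Big),&\chi=0,\\[3mm] \Big(d,\ \dfrac{C_d}{d!}\,\chi\Big),&\chi>0 .\end{cases}
$$

**Theorem 3.1.** *Assume (A1)–(A5) and (B). Suppose that $|R|>0$ and $\iota\le1$. Let*
$$
A_n=\sqrt d\,u,\qquad B_n=A_n+\frac{-(d-1)\log u+\beta\log\log u+\log\Omega}{A_n}.
$$
*Then $\mathbb P\{A_n(T_n-B_n)\le z\}\to\exp(-2e^{-z})$ for every $z\in\mathbb R$.*

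**Remark 1.** For an unstructured $d$-variate kernel estimator, $A_n$ is the same but the second term is $+(d-1)\log u$ (Rosenblatt, 1976). The sign is reversed here because the $d$ values $\log s_j(x_j)$ must agree to within about $1/u$. The height then required of a tuple can be divided among its $d$ peaks in many ways. This produces the term $\beta\log\log u$, which is of order $\log\log\log n$.

In the remaining cases, the vector $(\log s_j(x_j))_j$ of the best tuple concentrates near a finite set $\mathcal V$, defined as follows.

- If $|R|>0$ and $\iota>1$, let $\mathcal V=\{(v,\dots,v):v\in R,\ \iota(v)=\iota\}$.
- If $R$ is empty or a single point, write $s_j(I_j)=[\underline s_j,\bar s_j]$ and let $\tau>0$ be the unique solution of
$$
\sum_j\underline s_j(\underline s_j-\tau)_+=\sum_j\bar s_j(\tau-\bar s_j)_+ .\tag{3.1}
$$
Let $\mathcal V=\{\mathbf v^*\}$, where $v_j^*$ is the point of $R_j$ nearest to $\log\tau$.

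For $\mathbf v^*\in\mathcal V$, write $\gamma_j=\gamma_j(v_j^*)$ and put
$$
a_j=\frac{e^{v_j^*}}{(\sum_ke^{2v_k^*})^{1/2}},\qquad \kappa^*=\sum_ja_j,\qquad \mathcal F=\{j:\kappa^*a_j=1\},\qquad \eta=\sum_{j\in\mathcal F}\gamma_ja_j+2\sum_{j\notin\mathcal F}\gamma_ja_j .
$$
The numbers $\kappa^*$ and $\eta$ do not depend on the choice of $\mathbf v^*$. Define
$$
Q(\mathbf t)=\sum_{j\notin\mathcal F}a_j|1-\kappa^*a_j|\,|t_j|+\frac1{2\kappa^*}\Big\{\sum_{j\in\mathcal F}t_j^2-\Big(\frac1{\kappa^*}\sum_{j\in\mathcal F}t_j\Big)^2\Big\}.
$$
If $s_j$ is constant, let $\mu_j^*$ be the point mass $\theta_j|I_j|$ at zero. Otherwise, let $\mu_j^*$ have density $\omega_j^\pm|t|^{\gamma_j-1}$ on $\pm t>0$, where $\omega_j^\pm=\lim_{t\downarrow0}t^{1-\gamma_j}f_j(v_j^*\pm t)$. Finally, let
$$
Z(\mathbf v^*)=\sup\Big\{\sum_ja_jy_j-Q(\mathbf t)\Big\},
$$
where the supremum is over tuples of independent Poisson processes with intensities $\mu_j^*(dt)\,e^{-y}dy$.

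**Theorem 3.2.** *Assume (A1)–(A5) and (B). Suppose either that $|R|=0$, or that $|R|>0$ and $\iota>1$. Then $H(z)=\prod_{\mathbf v^*\in\mathcal V}\mathbb P\{Z(\mathbf v^*)\le z\}$ is a continuous distribution function, and*
$$
\mathbb P\{u(T_n-\kappa^*u)+\eta\log u\le z\}\to H(z)^2,\qquad z\in\mathbb R .
$$
*This limit is not of Gumbel type.*

If $\mathcal F$ is empty, $Z(\mathbf v^*)$ is a constant plus $\sum_ja_j\xi_j$, where the $\xi_j$ are independent standard Gumbel variables. Theorems 3.1 and 3.2 cover every case allowed by (B). By convergence of types, some affine normalization of $T_n$ has a Gumbel limit **if and only if $|R|>0$ and $\iota\le1$**.

### 3.2 An exact band of optimal shape

For $w=S_1$, the penalty in (2.1) vanishes and no case distinction is needed. Let $V_1(z),\dots,V_d(z)$ be independent variables with
$$
\mathbb P\{V_j(z)\le t\}=\exp\Big(-\theta_j\int_{I_j}e^{-z-t/s_j(x)}\,dx\Big),\qquad t\in\mathbb R,\tag{3.2}
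$$
and put $\Psi(z;s)=\mathbb P\{\sum_jV_j(z)\le0\}$. This function can be computed by $d-1$ univariate convolutions. For $\alpha\in(0,1)$, let $\hat z_\alpha$ solve $\Psi(z;\hat s)^2=1-\alpha$, and define
$$
\mathrm{SCB}(\mathbf x)=\Big[\hat m(\mathbf x)\pm\frac{u+\hat z_\alpha/u}{\sqrt{nh}}\sum_{j=1}^d\hat s_j(x_j)\Big].\tag{3.3}
$$

**Theorem 3.3.** *Assume (A1)–(A5). Then $\mathbb P(u\{\Delta_n(\hat S_1)-u\}\le z)\to\Psi(z;s)^2$ for every $z\in\mathbb R$, and*
$$
\mathbb P\{m(\mathbf x)\in\mathrm{SCB}(\mathbf x)\text{ for all }\mathbf x\in I\}\to1-\alpha .
$$

The next theorem shows that (3.3) cannot be substantially narrowed on any part of $I$, even if the band is allowed to be arbitrarily wide elsewhere.

**Theorem 3.4.** *Assume (A1)–(A4). Let $w_n:I\to[0,\infty)$ be deterministic measurable functions with $\liminf_n\mathbb P(|E_n|\le w_n\text{ on }I)>0$. Then*
$$
\int_I\Big(1-\frac{w_n(\mathbf x)}{u\,S_1(\mathbf x)}\Big)_+d\mathbf x=O\Big(\frac1{\log n}\Big).
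$$

The order $1/\log n$ is also the order at which $\alpha$ affects the relative width of (3.3). For a fixed competing shape, the comparison holds at every point.

**Corollary 3.5.** *Assume (A1)–(A5). Let $w$ be a shape, and let $q_n$ be constants with $\mathbb P\{\Delta_n(w)\le q_n\}\to1-\alpha$. The width of the band $\hat m\pm q_nw/\sqrt{nh}$, divided by that of (3.3), converges uniformly in probability to $\kappa_ww/S_1\ge1$. If $w=S_2$ and (B) holds, this limit exceeds one almost everywhere unless all profiles are constant.*

For $w=S_2$ the limiting ratio is less than $\sqrt d$. It is close to $\sqrt d$ when the ranges of the profiles intersect and one profile dominates at the point considered. No calibration of the critical value removes this loss.

Adding componentwise bands gives the same shape as (3.3), but it does not give a prescribed level. Theorem 3.3 supplies that calibration, and Theorem 3.4 shows that the shape is optimal.

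**Remark 2.** Extreme-value approximations converge slowly. One may replace $u+\hat z_\alpha/u$ by the conditional $(1-\alpha)$-quantile of $\sup_I|\sum_j\hat s_j(x_j)G_j(x_j/h_j)|/\hat S_1(\mathbf x)$, with the $G_j$ simulated independently of the data. By (A5), this supremum differs from $\sup_I|G|/S_1$ by $o_p(1/u)$, so the coverage statement in Theorem 3.3 remains valid.

## 4 Examples

In both examples, the errors have constant variance, $h_j=h$, and all $I_j$ equal one interval of length $l$. We write $\theta$ for the common value of the $\theta_j$.

### 4.1 Uniform marginal densities

Let $d=2$ and let the marginal densities be uniform. The profiles are then equal constants, and (3.2) gives
$$
\Psi(z;s)=2q\,\mathrm K_1(2q),\qquad q=\theta le^{-z},
$$
where $\mathrm K_1$ is the modified Bessel function of the second kind. Up to location and scale, this is the limit law of the sample range (Gumbel, 1947).

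At level 95%, the multiplier in (3.3) is approximately $u+\{\log(\theta l)+2.66\}/u$. Adding the two bands of Kim and Choi (2026) with a Bonferroni correction replaces 2.66 by 4.37. Adding them without correction gives 3.66 and a limiting coverage of 99.1%.

### 4.2 A common nonuniform marginal density

Let all covariates have the same $C^2$ density $p_1$. If $p_1'$ has no zero on $I_1$, then $\iota=0$, and Theorem 3.1 applies for every $d$ with $\beta=d-1$.

Suppose instead that the only critical point of $p_1$ in $I_1$ is an interior mode $x_0$ with $p_1''(x_0)<0$. With $v_0=\log s_1(x_0)$,
$$
f_j(v_0+t)\sim2\theta\Big\{\frac{p_1(x_0)}{|p_1''(x_0)|\,t}\Big\}^{1/2}\quad(t\downarrow0),\qquad \iota=\frac d2 .
$$
For $d=2$, the limit is Gumbel with $\beta=2$ and $\Omega=4\sqrt\pi\,\theta^2p_1(x_0)/|p_1''(x_0)|$. For $d\ge3$, Theorem 3.2 gives a non-Gumbel limit with $\kappa^*=\sqrt d$ and $\eta=\sqrt d/2$.

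## 5 Conclusion

We have classified the limit laws of the studentized uniform error of an additive kernel estimator, and we have calibrated a band of optimal shape. The limit law of the studentized error depends on fine properties of the variance functions. The optimal band requires only that these functions be Lipschitz and estimable at a logarithmic rate.

The results are asymptotic with $d$ fixed, and we have not studied finite-sample coverage. The lower bound concerns deterministic widths around a given estimator. Natural extensions include a growing number of components and models with interactions, in which the locations of the peaks can no longer be chosen separately.

---

# Supplementary Material

**Organization.** Section S.1 proves the results of Sections 2 and 3. It uses four lemmas, which are proved in Section S.2.

The letters $c$ and $C$ denote positive constants that may change from line to line. The variables $\xi,\xi_1,\dots,\xi_d$ are independent with distribution function $\exp(-e^{-z})$. The quantity maximized over tuples is called the *score*. For a Poisson process with intensity $\mu(dt)e^{-y}dy$, the formula for void probabilities gives
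$$
\sup_{(t,y)}\{y-\phi(t)\}\overset{d}{=}\xi+\log\int e^{-\phi}\,d\mu .\tag{S.1}
$$
We also have $2\nu_0\{1-\rho(t)\}=\int\{K(v+t)-K(v)\}^2dv$. Hence (A2) implies
$$
\rho\ge0,\qquad \rho(t)=0\ \ (|t|\ge2),\qquad ct^2\le1-\rho(t)\le Ct^2\ \ (|t|\le2),\tag{S.2}
$$
and $\rho(t)=1-\lambda_Kt^2/2+o(t^2)$ as $t\to0$.

## S.1 Proof of main results

### S.1.1 Proof of Proposition 2.1

We use three facts about centered vectors in $\mathbb R^p$ whose coordinates have variances bounded away from zero and infinity. Each bound is uniform over rectangles.

- **(F1)** For i.i.d. vectors with coordinates bounded by $B\ge1$, the normalized sum and the Gaussian vector with the same covariance assign probabilities that differ by $O(\{B^2\log^7(pn)/n\}^{1/6})$ (Chernozhukov et al., 2017, Proposition 2.1).
- **(F2)** Two Gaussian vectors whose covariances differ entrywise by at most $\delta$ assign probabilities that differ by $O(\delta^{1/2}\log p)$ (Chernozhukov et al., 2022, Proposition 2.1).
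- **(F3)** Moving every face of a rectangle by at most $\delta$ changes its Gaussian probability by $O(\delta\sqrt{\log p})$ (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1).

By (A3), $\delta_n=n^{-1/2}h^{-1}$ tends to zero at a polynomial rate. Put $\varepsilon'=\varepsilon1\{|\varepsilon|\le n^{1/4}\}$ and
$$
\psi_{\mathbf x}(\mathbf X)=\sum_j\frac{\sqrt h}{h_jp_j(x_j)}K\Big(\frac{x_j-X_j}{h_j}\Big),\qquad U_n(\mathbf x)=\frac1{\sqrt n}\sum_i\{\psi_{\mathbf x}(\mathbf X_i)\varepsilon_i'-\mathbb E\,\psi_{\mathbf x}(\mathbf X)\varepsilon'\}.
$$
Since $\mathbb E\varepsilon^4<\infty$, we have $\varepsilon_i'=\varepsilon_i$ for all $i$ with probability tending to one. Also $|\psi_{\mathbf x}|\le Ch^{-1/2}$ and $\mathbb E|\varepsilon-\varepsilon'|\le Cn^{-3/4}$, so $\sqrt n\,|\mathbb E\,\psi_{\mathbf x}\varepsilon'|\le C\delta_n^{1/2}$. Together with (A4) and $\bar Y-m_0=O_p(n^{-1/2})$, this gives $\sup_I|E_n-U_n|=o_p(1/u)$.

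Expand $\mathbb E\,\psi_{\mathbf x}\psi_{\mathbf x'}\varepsilon^2$ as a double sum over components. By (A1), each term with $j\ne k$ is $O(h)$. By a change of variables, the $j$th diagonal term is $s_j(x_j)s_j(x_j')\rho\{(x_j-x_j')/h_j\}+O(h)$. Truncation and centering contribute $O(\delta_n)$. Thus the covariances of $U_n$ and $G$ differ uniformly by $O(h+\delta_n)$.

Partition $I$ into $O(n^{2d})$ boxes of diameter at most $n^{-2}$. The function $U_n$ has Lipschitz constant at most $Cn^{3/4}h^{-3/2}\le Cn^{3/2}$. By (S.2) and Dudley's entropy bound, the largest oscillation of $G$ on a box is $O_p(n^{-2}h^{-1}\sqrt{\log n})$. Hence there are $\epsilon_n\to0$ such that, with probability tending to one,
$$
|E_n(\mathbf x)-U_n(\mathbf z)|\le\epsilon_n/u,\qquad |G(\mathbf x)-G(\mathbf z)|\le\epsilon_n/u
$$
whenever $\mathbf x$ lies in the box with center $\mathbf z$.

Let $\underline w(\mathbf z)$ be the infimum of $w$ on that box. Apart from an event of vanishing probability that does not depend on $w$, the event $\{|E_n|\le w\text{ on }I\}$ lies between the two events
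$$
\{|U_n(\mathbf z)|\le\underline w(\mathbf z)\mp\epsilon_n/u\text{ for all }\mathbf z\}.
$$
The same holds for $G$. Now apply (F1) with $B=Cn^{1/4}h^{-1/2}$, for which $B^2/n=O(\delta_n)$, followed by (F2) and (F3). All errors vanish because $\log p\asymp u^2\asymp\log n$. ∎

### S.1.2 Proof of Proposition 2.2

**Lemma S.1.** *Give each tuple of $\Pi_1,\dots,\Pi_d$ the score $\sum_jb_j(\mathbf x)y_j-u^2D(\mathbf x)$. Suppose that $c\le b_j\le C$, and that $D\ge0$ is Lipschitz and has a zero in $I$. There is a constant $C_0$ such that, with probability tending to one, all points have $y\le\log u$, the supremum of the scores is at least $-C_0\log u$, and this supremum is unchanged by the restriction*
$$
\max_j|y_j|+u^2D(\mathbf x)\le C_0\log u .
$$

Fix $A\ge1$, and put $L=A\log u$ and $N=\lceil u^{3A}\rceil$. Divide $I_j$ into $N$ equal intervals $J_{jk}$, and let
$$
Y_{jk}^\pm=u\Big\{\max_{x\in J_{jk}}\pm G_j(x/h_j)-u\Big\}.
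$$

**Lemma S.2.** *The processes $G_j$ can be coupled with $2d$ independent processes $\Pi_j^\pm\overset d=\Pi_j$ in the following way. If $\tilde Y_{jk}^\pm$ is the largest height of $\Pi_j^\pm$ over $J_{jk}$, then*
$$
\max_{j,k,\pm}\big|Y_{jk}^\pm\vee(-L)-\tilde Y_{jk}^\pm\vee(-L)\big|=o_p(1).
$$

Put $b_j(\mathbf x)=s_j(x_j)/w(\mathbf x)$, and let $\mathbf x_{\mathbf k}$ be the center of $\prod_jJ_{jk_j}$. For an array $y=(y_{jk})$, define
$$
\Xi(y)=\max_{\mathbf k}\sum_jb_j(\mathbf x_{\mathbf k})(u^2+y_{jk_j})-\kappa_wu^2 .
$$
The $b_j$ are Lipschitz, and $\sup_{x\in I_j}|G_j(x/h_j)|=O_p(u)$ by Lemma S.2. Therefore
$$
u\Big\{\sup_I(\pm G/w)-\kappa_wu\Big\}=\Xi(Y^\pm)+O_p(u^2/N).
$$

Let $Z_u^\pm$ be (2.1) computed from the $\Pi_j^\pm$. By Lemma S.1, $-C_0\log u\le Z_u^\pm\le\kappa_w\log u$ with probability tending to one. Choose $A$ so large that a score is less than $-(C_0+1)\log u$ whenever one height is at most $-L$ and all heights are at most $1+\log u$. For tuples with $\max_j|y_j|\le L$, moving $\mathbf x$ to the center of its box changes the score by $O(u^2/N)=o(1)$.

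It follows that $Z_u^\pm=\Xi(\tilde Y^\pm\vee(-L))+o_p(1)$. By Lemma S.2, this equals $\Xi(Y^\pm\vee(-L))+o_p(1)$. By the choice of $A$, the last maximum uses no truncated entry, with probability tending to one, and it then equals $\Xi(Y^\pm)$. We conclude that
$$
u\Big\{\sup_I|G|/w-\kappa_wu\Big\}=\max(Z_u^+,Z_u^-)+o_p(1).
$$
Since $Z_u^+$ and $Z_u^-$ are independent, both assertions follow from Proposition 2.1. Finally, $\Delta_n(\hat w)-\Delta_n(w)=O_p(u)\,o_p(u^{-2})=o_p(1/u)$. ∎

### S.1.3 Proof of Theorem 3.1

The map $(x,y)\mapsto(\log s_j(x),y)$ sends $\Pi_j$ to a Poisson process with intensity $\mu_j(dv)e^{-y}dy$. Put
$$
a_j(\mathbf v)=e^{v_j}\Big/\Big(\sum_ke^{2v_k}\Big)^{1/2},\qquad \kappa(\mathbf v)=\sum_ja_j(\mathbf v).
$$
For $w=S_2$, the score in (2.1) is $\sum_ja_j(\mathbf v)y_j-u^2\{\kappa_{S_2}-\kappa(\mathbf v)\}$.

Suppose that $|R|>0$, so that $\kappa_{S_2}=\sqrt d$. Let $\bar v$ be the mean of the $v_j$, and let $\delta^2=\sum_j(v_j-\bar v)^2$. Taylor expansion gives
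$$
\sqrt d-\kappa(\mathbf v)=\frac{\delta^2}{2\sqrt d}+O(\delta^3),\qquad a_j(\mathbf v)=\frac1{\sqrt d}+O(\delta).
$$
Since $\kappa<\sqrt d$ off the diagonal, we also have $\sqrt d-\kappa(\mathbf v)\ge c\delta^2$ on $\prod_jR_j$. Applying Lemma S.1 to both suprema, we obtain
$$
\sqrt d\,Z_u(S_2)=W_u+o_p(1),\qquad W_u=\sup\Big\{\sum_jy_j-\frac12\sum_j(t_j-\bar t)^2\Big\},\quad t_j=uv_j .\tag{S.3}
$$
The same lemma allows us to restrict $W_u$ to tuples whose *spread* $\max_j|t_j-\bar t|$ is at most $D_u=C\sqrt{\log u}$. For such tuples, $\bar t$ is within $D_u$ of $uR$.

We say that a tuple lies in *cell* $k\in\mathbb Z$ if $\bar t\in[k,k+1)$. Let $W_{u,k}$ be the supremum in (S.3) over that cell. Let $\mathcal E$ be the set of values that the nonconstant functions $\log s_j$ take at their critical points and at the end points of $I_j$.

**Lemma S.3.** *Under (B), the set $\mathcal E$ is finite and the following hold.*

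*(a) If $s_j$ is not constant, $f_j$ is positive and continuous on $R_j\setminus\mathcal E$. For each $v\in R_j$ and each side of $v$ that meets $R_j$, we have $f_j(v\pm t)\sim ct^{\gamma-1}$ as $t\downarrow0$, for some $c>0$ and $\gamma\in[\gamma_j(v),1]$. On at least one side, $\gamma=\gamma_j(v)$.*

*(b) Let $|R|>0$ and $0<p<1$. There is $\delta_0>0$ with the following property. If $\operatorname{dist}(k/u,R)\le\delta_0$ and $v_0$ is a point of $\mathcal E\cap R$ nearest to $k/u$, then for all $z\in\mathbb R$,*
$$
\mathbb P(W_{u,k}>z)\le C_p\Big[e^{-z}u^{-d}\Big(\frac u{1+|k-uv_0|}\Big)^{\iota(v_0)}\Big]^p .
$$

**Lemma S.4.** *Consider $d$ independent Poisson processes on $\mathbb R^2$ with intensity $e^{-y}dt\,dy$, and the score in (S.3). Let $D_u\to\infty$. Let $\ell_k=\ell_k(u)$ be levels indexed by a finite set of cells, such that*
$$
\min_k\ell_k\to\infty,\qquad \frac{C_d}{(d-1)!}\sum_k\ell_k^{d-1}e^{-\ell_k}\to\Lambda<\infty .
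$$
*Then the probability that none of these cells contains a tuple with spread at most $D_u$ and score above the level of the cell tends to $e^{-\Lambda}$.*

Now let $\iota\le1$, and put $z_u=-(d-1)\log u+\beta\log\log u+z$. Call cell $k$ *regular* if $k/u\in R$ and $\operatorname{dist}(k,u\mathcal E)\ge(\log u)^{3/4}$.

The end points of $R$ belong to $\mathcal E$. Hence only $O((\log u)^{3/4})$ other cells can contain a tuple of spread at most $D_u$. By Lemma S.3(b) with $p=0.9$, each of them has $\mathbb P(W_{u,k}>z_u)=O((\log u)^{-0.9})$, since $\beta\ge1$. These cells can therefore be discarded.

The map $(v,y)\mapsto(t,y')=(uv,\ y-\log\{f_j(v)/u\})$ gives the $j$th process the intensity $e^{-y'}dt\,dy'$ on $uR_j\times\mathbb R$. Extend it independently to $\mathbb R^2$. The added points do not occur in tuples of spread at most $D_u$ in regular cells. Since $D_u=o((\log u)^{3/4})$, Lemma S.3(a) gives $f_j(t/u)/f_j(k/u)\to1$, uniformly over regular $k$ and $|t-k|\le D_u+1$. Thus such a tuple has original score above $z_u$ exactly when its transformed score exceeds $\ell_k+o(1)$, where
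$$
\ell_k=\log\{u/F(k/u)\}+\beta\log\log u+z
$$
and the $o(1)$ term is uniform.

Because $\iota\le1$, we have $c\le F(v)\le C/\operatorname{dist}(v,\mathcal E)$ on $R\setminus\mathcal E$. Hence $\min_k\ell_k\to\infty$ and $\max_k\ell_k\le2\log u$ for large $u$. Let $R(u)$ be the union of the intervals $[k/u,(k+1)/u)$ over regular $k$. Then
$$
\sum_k\ell_k^{d-1}e^{-\ell_k}\sim\frac{e^{-z}}{(\log u)^\beta}\int_{R(u)}F(v)\Big\{\log\frac u{F(v)}+\beta\log\log u+z\Big\}^{d-1}dv .
$$

If $\chi=0$, dominated convergence shows that the integral is asymptotic to $(\log u)^{d-1}\int_RF$. If $\chi>0$, each side of a point $v_0$ on which $F(v_0\pm t)\sim\chi_0/t$ with $\chi_0>0$ contributes
$$
\{1+o(1)\}\int_{(\log u)^{3/4}/u}^{\delta_0}\frac{\chi_0}t\{\log(ut)+O(\log\log u)\}^{d-1}dt\sim\frac{\chi_0}d(\log u)^d,
$$
and the rest of $R$ contributes $O((\log u)^{d-1})$.

In both cases, Lemma S.4 applies with $\Lambda=\Omega e^{-z}$, and it gives the same limit when all levels are shifted by $o(1)$. Thus $\mathbb P(W_u\le z_u)\to\exp(-\Omega e^{-z})$. The theorem follows from (S.3) and Proposition 2.2. ∎

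### S.1.4 Proof of Theorem 3.2

**Step 1: the maximizer when $|R|=0$.** Differentiation gives
$$
\partial_j\kappa(\mathbf v)=a_j(\mathbf v)\{1-\kappa(\mathbf v)a_j(\mathbf v)\}=a_j(\mathbf v)\{1-e^{v_j}/\tau(\mathbf v)\},\qquad \tau(\mathbf v)=\frac{\sum_ke^{2v_k}}{\sum_ke^{v_k}} .
$$
At a maximizer of $\kappa$ on $\prod_jR_j$, each $v_j$ is therefore the point of $R_j$ nearest to $\log\tau(\mathbf v)$. The identity $\sum_je^{v_j}\{e^{v_j}-\tau(\mathbf v)\}=0$ then becomes (3.1). The difference of the two sides of (3.1) is strictly decreasing in $\tau$ when $|R|=0$. Hence $\mathbf v^*$ is the unique maximizer, and $\kappa_{S_2}=\kappa^*$.

For $j,k\in\mathcal F$, a second differentiation gives $\partial_j\partial_k\kappa(\mathbf v^*)=-(1\{j=k\}-\kappa^{*-2})/\kappa^*$. Let $g_j=1$ for $j\in\mathcal F$ and $g_j=2$ otherwise. From now on, put
$$
t_j=u^{g_j}(v_j-v_j^*),\qquad Q_u(\mathbf t)=u^2\{\kappa^*-\kappa(\mathbf v)\},\qquad \mathbf v\in\textstyle\prod_jR_j .
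$$
By Taylor's theorem, $Q_u-Q\to0$ uniformly for bounded $\mathbf t$.

If $R$ is empty, then $\mathcal F\ne\{1,\dots,d\}$, so $\sum_{j\in\mathcal F}\kappa^{*-2}=\sum_{j\in\mathcal F}a_j^2<1$. The quadratic form in $Q$ is then positive definite. If $R$ is a single point, the form is a multiple of $\sum_j(t_j-\bar t)^2$. That point is the right end of one range and the left end of one range. Thus $\min_jt_j\le0\le\max_jt_j$, and the form is again at least $c\sum_jt_j^2$.

Using Taylor's theorem near $\mathbf v^*$ and compactness elsewhere, we get
$$
\kappa^*-\kappa(\mathbf v)\ge c\sum_{j\notin\mathcal F}|v_j-v_j^*|+c\sum_{j\in\mathcal F}(v_j-v_j^*)^2,\tag{S.4}
$$
and hence
$$
Q_u(\mathbf t)\ge2c\sum_j|t_j|-C .\tag{S.5}
$$

**Step 2: convergence on bounded windows.** Put $y_j'=y_j+g_j\gamma_j\log u$. When $|R|=0$, Lemma S.1 and (S.4) allow us to replace $a_j(\mathbf v)$ by $a_j$ at a cost of $O_p(u^{-1}(\log u)^{3/2})$. Therefore
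$$
Z_u(S_2)+\eta\log u=\sup\Big\{\sum_ja_jy_j'-Q_u(\mathbf t)\Big\}+o_p(1).\tag{S.6}
$$
When $|R|>0$, we use the same coordinates around any $\mathbf v^*\in\mathcal V$. In this case all $g_j=1$ and $\sqrt d\,\eta=d-\iota$. By (S.3), relation (S.6) holds with $Q_u=Q$, and the score of a tuple does not depend on which $\mathbf v^*$ is used.

In the new coordinates, the $j$th process has intensity $\mu_{j,u}(dt)e^{-y'}dy'$, where
$$
\mu_{j,u}(B)=u^{g_j\gamma_j}\mu_j(v_j^*+u^{-g_j}B).
$$
By Lemma S.3(a), $\mu_{j,u}\to\mu_j^*\ne0$ in total variation on bounded sets, and $\mu_{j,u}([-t,t])\le Ct^{\gamma_j}$ for all $t>0$. Both statements are immediate for a constant profile.

Restrict the supremum in (S.6) to the window $\max_j|t_j|\le M$. There $Q_u$ is bounded, so only points within a fixed distance in height of the highest point of their process in the window can matter. Above any fixed height, the processes converge in total variation. Hence the restricted supremum converges in distribution to the corresponding restriction $Z_M(\mathbf v^*)$ of $Z(\mathbf v^*)$.

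Windows around different elements of $\mathcal V$ are eventually disjoint in every coordinate, so these limits are independent. Also $Z_M(\mathbf v^*)\uparrow Z(\mathbf v^*)$ as $M\to\infty$. Conditioning on all processes but the first and applying (S.1) shows that these variables have no atoms in $\mathbb R$.

**Step 3: tuples outside the windows.** Fix $z$. We show that the probability of a score above $z$ outside the windows vanishes when first $u\to\infty$ and then $M\to\infty$.

On any set of tuples where (S.5) holds, a score outside the window is at most
$$
C-cM+\sum_j\sup_{(t,y')}\{a_jy'-c|t|\}.
$$
The sum is bounded above in probability, by (S.1) and the growth bound on $\mu_{j,u}$. This settles the case $|R|=0$. Applied to the limiting processes, the same argument shows that in this case
$$
Z(\mathbf v^*)\text{ is stochastically smaller than }C+\sum_ja_j\xi_j .\tag{S.7}
$$

Now let $|R|>0$ and $\iota>1$. For each fixed $M'$, inequality (S.5) holds on $|\bar t|\le M'+1$, with a constant $C$ that depends on $M'$. It remains to treat the cells $k$ of Section S.1.3 that lie within $D_u+1$ of $uR$ and satisfy $|k-uv|\ge M'$ for all $(v,\dots,v)\in\mathcal V$.

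Choose $p\in(1/\iota,1)$, and apply Lemma S.3(b) at the level $\sqrt d\,z-(d-\iota)\log u$. The probability of an exceedance in these cells is at most
$$
C_pe^{-p\sqrt d\,z}\sum_ku^{-p\{\iota-\iota(v_0)\}}(1+|k-uv_0|)^{-p\iota(v_0)},
$$
where $v_0$ depends on $k$ as in that lemma. The sum has $O(u)$ terms. Those with $\iota(v_0)<\iota$ contribute $O(u^{-c}\log u+u^{1-p\iota})=o(1)$. The others contribute $O((1+M')^{1-p\iota})$, which vanishes as $M'\to\infty$. This proves the claim. Taking $M'=0$ also gives
$$
1-H(z)\le C_pe^{-p\sqrt d\,z}\qquad\text{for every }p\in(1/\iota,1).\tag{S.8}
$$

By (S.7) and (S.8), $H$ is a proper distribution function. Steps 2 and 3 show that it is the limit law of $Z_u(S_2)+\eta\log u$. Proposition 2.2 gives the stated convergence.

**Step 4: the limit is not Gumbel.** If $H^2$ is of Gumbel type, then so is $H$. Suppose that $H(z)=\exp(-ce^{-z/\sigma})$.

Let $|R|=0$. By (S.7), $H$ has finite exponential moments of all positive orders below $1/\max_ja_j$, so $\sigma\le\max_ja_j$. On the other hand, (S.7) gives
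$$
H(C-z)\ge\prod_j\mathbb P(\xi_j\le-z/\kappa^*)=\exp(-de^{z/\kappa^*}).
$$
Letting $z\to\infty$ yields $\sigma\ge\kappa^*>\max_ja_j$, a contradiction.

Let $|R|>0$. Then (S.8) gives $\sigma\le1/\sqrt d$, so $e^{\sqrt d\,z}\{1-H(z)\}$ is bounded. However, $\sum_j(t_j-\bar t)^2\le\sum_jt_j^2$, so (S.1) shows that $\sqrt d\,Z(\mathbf v^*)$ is stochastically larger than $\sum_j\xi_j-C$. Since $d\ge2$ and $\mathbb Ee^{\xi}=\infty$, Fatou's lemma gives $e^z\,\mathbb P(\sum_j\xi_j>z)\to\infty$. This is again a contradiction. ∎

### S.1.5 Proof of Theorem 3.3

For $w=S_1$, we have $\kappa_w=1$, and $Z_u(S_1)$ is a finite random variable that does not depend on $u$. It is at most $z$ exactly when $\sum_js_j(x_j)(y_j-z)\le0$ for every tuple, that is, when
$$
\sum_j\ \sup_{(x,y)\in\Pi_j}s_j(x)(y-z)\le0 .
$$
These suprema are independent and have the distribution functions (3.2). Hence $\Psi(\cdot\,;s)$ is the distribution function of $Z_u(S_1)$.

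The laws (3.2) have positive densities on $\mathbb R$. They depend weakly continuously on $(z,s)$, where the profiles carry the uniform norm. Thus $\Psi$ is jointly continuous. Increasing $z$ by $\delta$ lowers the $j$th supremum by at least $\delta\min s_j$, so $\Psi$ is strictly increasing in $z$.

Proposition 2.2 now gives the limit law. By (A5), $\hat z_\alpha$ converges in probability to the solution of $\Psi(z;s)^2=1-\alpha$, and the coverage statement follows. ∎

### S.1.6 Proof of Theorem 3.4

By Proposition 2.1, $\mathbb P(|G|\le w_n\text{ on }I)\ge c$ for large $n$. For $v\ge0$, put $\mathcal D_v=\{\mathbf x\in I:w_n(\mathbf x)<vS_1(\mathbf x)\}$. For $1\le v\le u$, define
$$
N_v=\int_{\mathcal D_v}\prod_j1\{G_j(x_j/h_j)>v\}\,d\mathbf x .
$$
If $N_v>0$, then $G>vS_1>w_n$ at some point. Hence $\mathbb P(N_v=0)\ge c$. Also $\mathbb EN_v=|\mathcal D_v|\bar\Phi(v)^d$, where $\bar\Phi$ is the standard normal tail function.

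The function $\bar\Phi(v)e^{v^2/2}$ is decreasing. By (S.2), for $|t|\le2$,
$$
\mathbb P\{G_j(0)>v,\ G_j(t)>v\}\le\bar\Phi\Big(v\sqrt{2/\{1+\rho(t)\}}\Big)\le\bar\Phi(v)e^{-cv^2t^2}.
$$
For $|t|>2$, the probability equals $\bar\Phi(v)^2$. Therefore
$$
\frac{\operatorname{Var}N_v}{\bar\Phi(v)^{2d}}\le\int_{\mathcal D_v}\int_I\Big[\prod_j\Big\{1+\frac{e^{-cv^2(x_j-x_j')^2/h_j^2}}{\bar\Phi(v)}\Big\}-1\Big]d\mathbf x'\,d\mathbf x\le C|\mathcal D_v|\,he^{v^2/2}.
$$
The last step uses $h/\{v\bar\Phi(v)\}\le Che^{v^2/2}\le C$ for $1\le v\le u$.

Chebyshev's inequality now gives $|\mathcal D_v|\le Che^{v^2/2}\le Ce^{-u(u-v)/2}$, uniformly over $1\le v\le u$. For $v<1$, we have $|\mathcal D_v|\le|\mathcal D_1|\le Ch$. Hence
$$
\int_I(u-w_n/S_1)_+\,d\mathbf x=\int_0^u|\mathcal D_v|\,dv\le C/u .
$$
Dividing by $u$ completes the proof. ∎

### S.1.7 Proof of Corollary 3.5

By Proposition 2.2, $q_n/u\to\kappa_w$. Since $\hat z_\alpha=O_p(1)$, the first assertion follows from (A5).

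Suppose that $s_j$ is not constant, and fix the coordinates other than $x_j$. As a function of the value of $s_j$, the ratio $S_1/S_2$ has only one critical point, so it takes any given value at most twice. By (B), the level sets of $s_j$ are finite. Fubini's theorem shows that $\{S_1/S_2=\kappa_{S_2}\}$ is a null set. ∎

## S.2 Proofs of additional results

### S.2.1 Proof of Lemma S.1

The expected number of points above $\log u$ is $O(1/u)$. Let $D(\mathbf x^*)=0$. For large $u$, the expected number of points of $\Pi_j$ with $|x-x_j^*|\le u^{-2}$ and $y>-3\log u$ is at least $\theta_ju$. With probability tending to one, there is thus a tuple of such points, and its score is at least $-C\log u$.

Any tuple with a score this large and with all $y_j\le\log u$ satisfies $u^2D(\mathbf x)\le C'\log u$ and $\min_jy_j\ge-C'\log u$, because $c\le b_j\le C$. ∎

### S.2.2 Proof of Lemma S.2

Pickands' theorem (Leadbetter et al., 1983, Theorem 12.2.9) applies to a stationary Gaussian process with $\rho(t)=1-\lambda_Kt^2/2+o(t^2)$ and $\rho(t)<1$ for $t\ne0$. It states that, for fixed $T>0$,
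$$
\mathbb P\Big(\max_{[0,T]}G_j>v\Big)\sim T\,\frac{\sqrt{\lambda_K}}{2\pi}\,e^{-v^2/2},\qquad v\to\infty .\tag{S.9}
$$
Here (S.9) also holds when $T\to\infty$ and $Te^{-v^2/2}\to0$. The upper bound follows by covering $[0,T]$ with unit intervals. For the lower bound, take $\lfloor T/(M+2)\rfloor$ intervals of length $M$ separated by gaps of length 2. Their maxima are independent by (S.2), and we let $M\to\infty$ afterwards.

Remove a final piece of length $2h_j$ from each $J_{jk}$. By (S.9), the probability that some $|G_j(x/h_j)|$ exceeds $u-L/u$ on a removed piece is $O(Nhe^L)=o(1)$. We may therefore define $Y_{jk}^\pm$ on the shortened intervals. The pairs $(Y_{jk}^+,Y_{jk}^-)$ are then independent over $(j,k)$. Since $e^{2L}/N\to0$, we have, uniformly over $|y|\le2L$,
$$
\mathbb P(Y_{jk}^\pm>y)\sim\theta_j|I_j|e^{-y}/N\sim\mathbb P(\tilde Y_{jk}^\pm>y).\tag{S.10}
$$

Let $q=\mathbb P(Y_{jk}^+>-L)=O(u^A/N)$. The covariances between $G_j$ and $-G_j$ are nonpositive. Slepian's inequality therefore gives $\mathbb P(Y_{jk}^+\le-L,\,Y_{jk}^-\le-L)\le(1-q)^2$. Equivalently, both variables exceed $-L$ with probability at most $q^2$.

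Compare the law of the pair truncated below at $-L$ with the product of its marginals. The two laws have the same marginals, and each gives mass at most $q^2$ to $(-L,\infty)^2$. Their total variation distance is thus $O(q^2)$. Since $Nq^2\to0$, the truncated array can be coupled to agree, with probability tending to one, with an array of $2dN$ independent variables having the same marginals.

Couple each of these variables to $\tilde Y_{jk}^\pm$ by quantiles. By (S.10), the truncated values differ by a uniform $o(1)$ whenever $\tilde Y_{jk}^\pm\le L$. This holds for all indices with probability tending to one. Finally, generate the Poisson processes conditionally on their maxima over the $J_{jk}$. ∎

### S.2.3 Proof of Lemma S.3

Let $x_0$ have order $i$, and put $\phi=\log s_j$. Then $\phi(x)-\phi(x_0)\sim b(x-x_0)^i$ and $\phi'(x)\sim ib(x-x_0)^{i-1}$ for some $b\ne0$. Critical points are therefore isolated. It follows that $\mathcal E$ is finite and that $\phi$ has finitely many monotone branches.

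Off $\mathcal E$, we have $f_j(v)=\theta_j\sum_{\phi(x)=v}|\phi'(x)|^{-1}$. Each branch leaving $x_0$ contributes a term asymptotic to $c|v-\phi(x_0)|^{1/i-1}$ on one side of $\phi(x_0)$. Summing over the branches proves (a).

For (b), a tuple in cell $k$ has $|t_j-\bar t|\ge\operatorname{dist}(t_j,[k,k+1])$. By (S.1), $W_{u,k}$ is stochastically smaller than $\sum_j(\xi_j+\log\pi_{jk})$, where
$$
\pi_{jk}=\frac1u\int\exp\{-\tfrac12\operatorname{dist}(t,[k,k+1])^2\}\,f_j(t/u)\,dt .
$$
Part (a) gives $f_j(v)\le C\sum_{v'\in\mathcal E\cap R_j}|v-v'|^{\gamma_j(v')-1}$. Consequently,
$$
\pi_{jk}\le\frac Cu\sum_{v'\in\mathcal E\cap R_j}\Big(\frac u{1+|k-uv'|}\Big)^{1-\gamma_j(v')}.
$$
Take $\delta_0$ less than half the smallest gap in $\mathcal E$. The terms with $v'\ne v_0$ are then bounded, and the term with $v'=v_0$ is bounded away from zero. Hence $\prod_j\pi_{jk}\le Cu^{-d}\{u/(1+|k-uv_0|)\}^{\iota(v_0)}$. Markov's inequality and $\mathbb Ee^{p\xi}<\infty$ give (b). ∎

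### S.2.4 Proof of Lemma S.4

Write $\zeta_j=y_j-(t_j-\bar t)^2/2$, so that the score is $\sum_j\zeta_j$. Call a tuple in cell $k$ an *exceedance* if its score is above $\ell_k$.

We first discard exceedances with $\min_j\zeta_j\le0$. In cell $k$, each $\zeta_j$ is at most the supremum of $y-\operatorname{dist}(t,[k,k+1])^2/2$ over the $j$th process. By (S.1), these suprema are independent and distributed as $\xi+\log(1+\sqrt{2\pi})$. For an exceedance of this kind, some $d-1$ of them must have a sum above $\ell_k$. Since $\xi$ is stochastically smaller than a standard exponential variable, this has probability $O(\ell_k^{d-2}e^{-\ell_k})$. The sum of these bounds over $k$ tends to zero.

Next let $0\le b<\ell_k/d$ and $0<M\le\infty$. The expected number of exceedances in cell $k$ with $\min_j\zeta_j>b$ and spread at most $M$ equals
$$
C_d(M)\int_{\ell_k}^\infty\frac{(z-db)^{d-1}}{(d-1)!}e^{-z}\,dz,\tag{S.11}
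$$
where $C_d(M)$ is the integral of $\exp\{-\frac12\sum_j(t_j-\bar t)^2\}$ over all $\mathbf t$ with $\bar t\in[0,1)$ and spread at most $M$. The coordinate along the diagonal is $\sqrt d\,\bar t$, so $C_d(M)\uparrow C_d(\infty)=C_d$.

Put $b_u=\min_k\ell_k^{1/2}$. For both $b=0$ and $b=b_u$, the integral in (S.11) is asymptotic to $\ell_k^{d-1}e^{-\ell_k}/(d-1)!$, uniformly in $k$. Fix $M<\infty$, and let $N_k$ count the exceedances in cell $k$ with $\min_j\zeta_j>b_u$ and spread at most $M$. Then
$$
\sum_k\mathbb EN_k\to\Lambda_M=\Lambda C_d(M)/C_d,
$$
and the probability that any other exceedance exists is at most $\Lambda-\Lambda_M+o(1)$.

The variable $N_k$ is independent of $\{N_l:|l-k|>2M+1\}$. Every point of a counted tuple has $y>b_u$. Thus a second counted tuple in the same or a neighboring cell requires a further point with $y>b_u$ and $|t-k|\le3M+2$. By the Mecke formula, the expected number of tuples counted by $N_k$ for which such a further point exists is at most $d(6M+4)e^{-b_u}\mathbb EN_k$. Therefore, uniformly over $k$ and $0<|l-k|\le2M+1$,
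$$
\mathbb P(N_k\ge1)=\{1+o(1)\}\mathbb EN_k,\qquad \mathbb P(N_k\ge1,\,N_l\ge1)=o(\mathbb EN_k).
$$

Write $\mathcal A_k=\{N_k\ge1\}$. For these locally dependent events, Theorem 1 of Arratia et al. (1989) gives
$$
\Big|\mathbb P\Big(\bigcap_k\mathcal A_k^c\Big)-e^{-\sum_k\mathbb P(\mathcal A_k)}\Big|\le\sum_{|l-k|\le2M+1}\mathbb P(\mathcal A_k)\mathbb P(\mathcal A_l)+\sum_{0<|l-k|\le2M+1}\mathbb P(\mathcal A_k\cap\mathcal A_l).
$$
The right side tends to zero, by the preceding estimates and $\max_k\mathbb EN_k\to0$. Hence $\mathbb P(N_k=0\text{ for all }k)\to e^{-\Lambda_M}$. Since $D_u\ge M$ eventually, letting $M\to\infty$ proves the lemma. ∎
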